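# Distinguishing cause from effect by direct HSIC minimization: consistency for bounded mechanisms and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise methods choose the causal direction in which the regression residuals depend least on the input. Mooij et al. (2016) proved this consistent when dependence is measured by HSIC and the regression converges to the conditional mean. They left open whether the regression function may instead be chosen to minimize HSIC itself. We determine how far their theorem extends in this direction, for mechanisms bounded by a known constant $B$, light-tailed causes, and noise with a positive continuous density. Given $N$ observations, we minimize the empirical HSIC over rich classes with $o(N)$ parameters, subject to a constraint $N^{-1}\sum_n\Psi(|z_n|/B)\le1$ on the fitted values. If $\Psi$ grows faster than every exponential, as when the fit is clipped, the method is consistent, even for noise without a mean. A clipped version runs in polynomial time. If $\Psi$ grows at most exponentially, as when the mean square is constrained, then for every sufficiently large $B$ we construct an identifiable model with Gaussian noise on which exact minimization reports the wrong direction with probability tending to one along a subsequence of sample sizes.

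## 1 Introduction

To predict the effect of an intervention, one must know which of two dependent variables is the cause. Hoyer et al. (2009) showed that observational data can settle this under an *additive noise model* (ANM) $Y=f(X)+E$ with $E$ independent of $X$, because such a model rarely holds in both directions. Their method regresses each variable on the other and measures the dependence between residuals and inputs with the Hilbert-Schmidt Independence Criterion (HSIC; Gretton et al., 2005).

Mooij et al. (2016) proved that this procedure, `ANM-HSIC`, is consistent if the regression is *suitable*, meaning that it converges in mean square to the conditional mean in both directions. Related guarantees exist for entropy scores (Kpotufe et al., 2014), penalized likelihood (Nowzohour and Bühlmann, 2016) and joint independence scores (Pfister et al., 2018).

Since the model asks only for independent residuals, it is natural to fit the function by minimizing dependence (Mooij et al., 2009; Yamada et al., 2014). Mooij et al. (2016, Section 2.2.6) set this approach aside, pointing to local minima, sensitivity to the bandwidth, and the difficulty of proving consistency. Later analyses of the HSIC loss treat a fixed function class (Greenfeld and Shalit, 2020; Saengkyongam et al., 2022). We know of no consistency theorem for the causal direction when the class grows without a smoothness restriction.

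The obstacle is more than overfitting. A rapidly oscillating function acts like extra noise whose distribution depends on the input, and such noise can cancel the dependence in the wrong direction. Our contributions are threefold:

- We show that the cancellation is impossible if the extra noise has all exponential moments. For bounded mechanisms, light-tailed causes and positive continuous noise densities, this gives consistency under superexponential size constraints, at every fixed bandwidth (Theorem 7).
- We show that coordinate descent approximates the clipped minimum well enough for consistency, in polynomial time (Proposition 8).
- We construct examples that limit any further improvement. Under a constraint of at most exponential growth and large radius, the method is inconsistent (Theorem 10). With linearly many parameters, both scores can tend to zero (Proposition 12).

Several ingredients are classical. Treating oscillation as randomization is the relaxation of Young (1969), and the near-convexity of large sums underlies the bounds of Aubin and Ekeland (1976). Zeros of entire characteristic functions are a standard tool for factoring distributions (Linnik and Ostrovskii, 1977). Making a signed measure positive by convolution goes back to Ruzsa and Székely (1988). Our counterexample hides randomness in the fine digits of a variable (cf. Shah and Peters, 2020) and repeats this at a sequence of sample sizes, in the spirit of slow-rate constructions (Devroye et al., 1996). Sutherland (2026) gives a related pointwise impossibility result for conditional independence.

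Section 2 contains the positive results and Section 3 the examples. We conclude in Section 4. The two longer proofs are in the appendices.

### 1.1 Problem setting

We observe $N$ i.i.d. copies of $(X,Y)$. The methods treat the two variables symmetrically, so we always let $X$ denote the cause.

**Definition 1** *For $B>0$, the class $\mathcal P_B$ consists of the models $Y=f(X)+E$, with $E$ independent of $X$, such that:*

1. *$X$ has a density, and $\mathbb E\exp(|X|^{1+\delta})<\infty$ for some $\delta>0$;*
2. *$f$ is measurable, $|f|\le B$, and $f(X)$ is not almost surely constant;*
3. *$E$ has a positive continuous density $b$.*

Bounded and Gaussian causes are allowed, and so is Cauchy noise.

We fix a kernel $\kappa(u,u')=\int e^{is(u-u')}\mu(ds)$, where $\mu$ is a symmetric probability measure with full support. Gaussian and Laplace kernels of any bandwidth have this form. Then (see Sriperumbudur et al., 2010)

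$$\mathrm{HSIC}(U,R)=\iint\big|\mathbb Ee^{isU+itR}-\mathbb Ee^{isU}\,\mathbb Ee^{itR}\big|^2\mu(ds)\mu(dt).\tag{1}$$

This quantity lies in $[0,1]$, is continuous under weak convergence, and vanishes exactly under independence.

We write $U$ for the input and $V$ for the response, so that $(U,V)$ is $(X,Y)$ or $(Y,X)$. A *fit* is a vector $z\in\mathbb R^N$ of fitted values. Its score $J(z)$ is the HSIC of the empirical distribution of the pairs $(u_n,v_n-z_n)$. We put $\|z\|=N^{-1}\sum_n|z_n|$.

A *size function* is a convex lower semicontinuous $\Psi:[0,\infty)\to[0,\infty]$ with $\Psi(0)=0$, $\Psi(1)\le1$ and $\Psi(2)>2$. A fit is *feasible* if

$$\frac1N\sum_{n=1}^N\Psi(|z_n|/B)\le1.\tag{2}$$

Examples are $\Psi(r)=r^q$ with $q>1$, and *clipping*, where $\Psi=0$ on $[0,1]$ and $\Psi=\infty$ elsewhere. By convexity, $\Psi(r)\le r$ for $r\le1$ and $\Psi(r)\ge r$ for $r\ge2$. Hence fits with values in $[-B,B]$ are feasible, and feasible fits satisfy $\|z\|\le3B$.

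To define *block fits*, sort the inputs and cut them into consecutive blocks of $k_N$ points, adding any remainder to the last block. A block fit is constant on each block.

**Definition 2** *Sets $\mathcal F_N$ of feasible fits, which may depend on the inputs but not on the responses, are **admissible** if:*

- *(F1) for every $\varepsilon>0$, $\mathcal F_N$ is covered by $e^{o(N)}$ balls of $\|\cdot\|$-radius $\varepsilon$, uniformly in the inputs;*
- *(F2) for some $k_N=o(N)$, $\mathcal F_N$ contains all feasible block fits.*

The feasible block fits are admissible whenever $k_N\to\infty$ and $k_N=o(N)$, since $(1+6B/\varepsilon)^{N/k_N}$ balls cover them. So are the feasible step functions with at most $M_N$ freely placed jumps, where $M_N\to\infty$ and $M_N=o(N)$. We write

$$C_N(U\to V)=\inf_{z\in\mathcal F_N}J(z),$$

and assume that this is measurable, as it is in these examples.

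## 2 Direct Minimization of HSIC

### 2.1 Theory

#### 2.1.1 Randomized regression

Limits of oscillating fits are described by the following notion.

**Definition 3** *A **randomized regression** for $U\to V$ is a random variable $Z$ that is conditionally independent of $V$ given $U$. It is **feasible** if $\mathbb E\Psi(|Z|/B)\le1$. It is an **equalizer** if $V-Z$ is independent of $U$.*

Put $\varphi_u(t)=\mathbb E(e^{itV}\mid U=u)$ and $\psi_u(t)=\mathbb E(e^{-itZ}\mid U=u)$. Then $Z$ is an equalizer if and only if there is a characteristic function $\chi$ with

$$\varphi_u(t)\,\psi_u(t)=\chi(t)\qquad\text{for almost all }u\text{ and all }t\in\mathbb R.\tag{3}$$

An ANM is the special case $Z=f(U)$, but there are other equalizers.

**Example 4** Let $V$ given $U=u$ be $\mathcal N(0,\sigma^2(u))$ with nonconstant $\sigma\le1$. There is no ANM $U\to V$, yet $Z\sim\mathcal N(0,1-\sigma^2(u))$ is an equalizer.

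Identifiability of an ANM therefore does not by itself justify direct minimization. We need a stronger asymmetry.

#### 2.1.2 Restoring the asymmetry

**Theorem 5** *A model in $\mathcal P_B$ has no equalizer $Z$ for $Y\to X$ whose conditional distribution given $Y=y$ has all exponential moments for almost every $y$. In particular, the model is identifiable.*

**Proof** The conditional characteristic function of the cause is

$$\varphi_y(t)=\frac{\mathbb E\big[e^{itX}\,b(y-f(X))\big]}{\mathbb E\,b(y-f(X))}.$$

For $y$ in a compact set, $b(y-f(X))$ lies between two positive constants. Also $|tX|\le|X|^{1+\delta}+|t|^{1+1/\delta}$. Thus each $\varphi_y$ is entire of finite order, and $\varphi_y(t)$ is jointly continuous on $\mathbb R\times\mathbb C$.

Suppose that $Z$ exists. For $y$ in a dense set $D$, the function $\psi_y$ is entire and (3) holds. Then $\chi$ is entire too, and (3) extends to complex $t$. Since $\chi(0)=1$, the zeros of $\chi$ form a closed discrete set $\Lambda$. It contains all zeros of $\varphi_y$ for $y\in D$.

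The same holds for every $y$. Indeed, by Hurwitz's theorem, a zero of $\varphi_y$ outside $\Lambda$ would produce a zero of $\varphi_{y'}$ outside $\Lambda$ for nearby $y'\in D$.

Now take a small circle around a point of $\Lambda$. No $\varphi_y$ vanishes on it. By the argument principle, the multiplicity of the enclosed zero is continuous in $y$, hence constant. So all $\varphi_y$ have the same zeros with the same multiplicities. Hadamard's factorization theorem gives

$$\varphi_y=e^{h_y}\varphi_0\qquad\text{with a polynomial }h_y.$$

On the imaginary axis, $\varphi_y/\varphi_0$ is positive and lies between two positive constants, because $b(y-f(X))/b(-f(X))$ does. There $\operatorname{Re}h_y$ is a bounded polynomial that vanishes at the origin, so the ratio equals one. Hence $\varphi_y=\varphi_0$ for all $y$, and $X$ is independent of $Y$.

Distinct translates of $b$ are distinct densities, so $f(X)$ is almost surely constant. This contradicts Definition 1. The last assertion is the case $Z=g(Y)$. ∎

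### 2.2 Estimation methods

The procedure uses the same data for fitting and for scoring.

> **Algorithm 1** Direct minimization of HSIC.
>
> **Input:** an i.i.d. sample, admissible classes $\mathcal F_N$, and tolerances $\eta_N\ge0$ tending to zero.
>
> **Output:** $\hat C_{X\to Y}$, $\hat C_{Y\to X}$ and a direction.
>
> 1. Compute $\hat C_{X\to Y}$ with $0\le\hat C_{X\to Y}-C_N(X\to Y)\le\eta_N$.
> 2. Compute $\hat C_{Y\to X}$ in the same way.
> 3. Report the direction with the smaller score, or "?" in case of a tie.

An *implementation* is a measurable choice of the two scores. Exact minimization is the case $\eta_N=0$.

#### 2.2.1 Consistency

The next lemma links the scores to equalizers. It does not assume an ANM.

**Lemma 6** *Let $U$ have a density and let the classes $\mathcal F_N$ be admissible.*

*(a) If there is no feasible equalizer for $U\to V$, then $\liminf_N C_N(U\to V)>0$ almost surely.*

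*(b) If there is an equalizer with $|Z|\le B$, or one with $\mathbb E\big(\Psi(|Z|/B)^2\mid U\big)\le1/4$ almost surely, then $C_N(U\to V)\to0$ in probability. This part uses only (F2).*

**Proof** See Appendix A. The fits need not converge to a function. Condition (F1) ensures, however, that in the limit they are conditionally independent of the response given the input. ∎

**Theorem 7** *Suppose that $r^{-1}\log\Psi(r)\to\infty$ as $r\to\infty$, which includes clipping. For every $B>0$, all admissible classes, every implementation and every model in $\mathcal P_B$, Algorithm 1 reports $X\to Y$ with probability tending to one.*

**Proof** The variable $f(X)$ is an equalizer for $X\to Y$, so $\hat C_{X\to Y}\to0$ in probability by Lemma 6(b). A feasible equalizer for $Y\to X$ would have all conditional exponential moments, which Theorem 5 excludes. By Lemma 6(a), $\liminf\hat C_{Y\to X}>0$ almost surely. ∎

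The regression here need not be suitable. If $\sup|f|<B$, then $f(X)+W$ is also an equalizer for any sufficiently small, bounded, nondegenerate and independent $W$. The proof of Lemma 6(b) then gives fits with vanishing score whose residuals converge in distribution to $E-W$. So the direction is found even when the function is not.

#### 2.2.2 Computing the score

Although $J$ is not convex, a fit that cannot be improved one block at a time is nearly optimal.

**Proposition 8** *Consider block fits with $M$ blocks and values in a set $G\subseteq[-B,B]$. If no change of a single block value lowers $J(z)$ by more than $M^{-2}$, then every such fit $z'$ satisfies*

$$J(z)\le J(z')+34\,k_N/N.$$

**Proof** Let $\bar e(s)=N^{-1}\sum_ne^{isu_n}$. For a block $A$ and a value $\zeta$, define $w_A(\zeta)\in L^2(\mu\otimes\mu)$ by

$$w_A(\zeta)(s,t)=\frac1N\sum_{n\in A}\big(e^{isu_n}-\bar e(s)\big)e^{it(v_n-\zeta)}.$$

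Then $J(z)=\|w\|_2^2$, where $w=\sum_Aw_A(z_A)$. Put $d_A=w_A(z'_A)-w_A(z_A)$, so that $\|d_A\|_2\le4|A|/N$. By hypothesis, $2\operatorname{Re}\langle w,d_A\rangle+\|d_A\|_2^2\ge-M^{-2}$. Summing over the blocks gives

$$J(z')\ge J(z)+2\sum_A\operatorname{Re}\langle w,d_A\rangle\ge J(z)-\frac1M-\frac{16}{N^2}\sum_A|A|^2.$$

Since $|A|<2k_N$, the last two terms are at most $2k_N/N$ and $32k_N/N$. ∎

Take for $G$ a grid of $2N+1$ equally spaced points in $[-B,B]$. Rounding to it changes $J^{1/2}$ by at most

$$2\Big(\int\min(2,|t|B/N)^2\mu(dt)\Big)^{1/2}\to0.$$

Start from $z=0$ and change one block value whenever this gains more than $M^{-2}$. Since $0\le J\le1$, the search stops within $M^2$ steps. For clipped block fits, it implements Algorithm 1 with polynomially many arithmetic operations and kernel evaluations.

#### 2.2.3 Unknown amplitude

For mechanisms of bounded variation, the bound $B$ need not be known. Use a Gaussian kernel and the implementation just described, with $k_N\to\infty$ and $k_N=o(N)$. In each direction, let $\hat B$ be the least clipping level in $\{1,\dots,N\}$ at which the score is at most $(k_N/N)^{1/2}$, with $\hat B=\infty$ if there is none.

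**Corollary 9** *If the model belongs to some $\mathcal P_B$ and $f$ has bounded variation, then $\hat B_{X\to Y}<\hat B_{Y\to X}$ with probability tending to one.*

**Proof** Let $B'=\lceil B\rceil$. The true fit $(f(x_n))_n$ has score $O_P(1/N)$, because its residuals are independent of the inputs. Its block averages are within $\|\cdot\|$-distance $O(k_N/N)$ of it. For a Gaussian kernel, $J^{1/2}$ is Lipschitz in $\|\cdot\|$, with constant $2(\int t^2\mu(dt))^{1/2}$. So the computed causal score at level $B'$ is $O_P(k_N/N)$, and $\hat B_{X\to Y}\le B'$ with probability tending to one.

By Theorem 5 and Lemma 6(a), the anticausal scores at the levels $1,\dots,B'$ have positive lower limits. ∎

## 3 Limits of Direct Minimization

### 3.1 Constraints of exponential growth

The growth condition in Theorem 7 cannot be relaxed to any fixed exponential rate.

**Theorem 10** *Suppose that $\Psi(r)\le Ke^{Kr}$ for some $K$ and all $r$. There is $B_0$, depending only on $\Psi$, with the following property. For every $B\ge B_0$, all admissible classes and every implementation, there is a model in $\mathcal P_B$, with $|X|\le1$ and standard normal noise, such that*

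$$\limsup_{N\to\infty}\ \mathbb P(\text{Algorithm 1 reports }Y\to X)=1.$$

**Proof** See Appendix B. We choose a cause whose conditional characteristic functions have no zeros near the real axis. This yields an anticausal equalizer with exponential tails. We then let $f$ oscillate on a sequence of short intervals, which makes the causal score the larger one at a sequence of sample sizes. ∎

This model is identifiable and has finite variances. With a Gaussian kernel, data splitting and a weakly universally consistent regression method, `ANM-HSIC` orients it consistently (Mooij et al., 2016). So does Algorithm 1 with clipping.

### 3.2 Moment constraints

Under a moment constraint of large radius, the score vanishes for *every* bounded response, whether or not an ANM holds.

**Proposition 11** *Let $\Psi(r)=r^q$ with $1<q<\infty$. There is $B_0(q)$ such that, for $B\ge B_0(q)$ and admissible classes, $C_N(U\to V)\to0$ in probability whenever $U$ has a density and $|V|\le1$.*

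**Proof** Fix an integer $m>q+1$ and let

$$\rho_1(r)\propto\Big(\frac{\sin r}{r}\Big)^{2m}+\Big(\frac{\sin(r-\pi/2)}{r-\pi/2}\Big)^{2m}.$$

This density is comparable to $(1+|r|)^{-2m}$, and $|\rho_1'|\le C\rho_1$. Its Fourier transform is supported in $[-2m,2m]$. Put $\rho(r)=\lambda\rho_1(\lambda r)$ with $0<\lambda\le1/(4m)$. Then

$$|\rho(r-a)-\rho(r)|\le C\lambda\,|a|(1+|a|)^{2m}\rho(r).$$

Choose a smooth even real function $\beta$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. On $[-1,1]$ we have $\operatorname{Re}\varphi_u\ge\cos1$, and all derivatives of $\varphi_u$ are bounded by one. Hence $\beta/\varphi_u$ is the Fourier transform of a real function $w_u$ with $\int w_u=1$ and $|w_u(a)|\le C(1+|a|)^{-2m-3}$. The constants depend only on $m$.

It follows that $\nu_u=\rho*w_u$ satisfies $|\nu_u-\rho|\le C\lambda\rho$. For small $\lambda$, it is therefore a probability density bounded by $2\rho$. Let $-Z$ have density $\nu_u$ given $U=u$. Then $V-Z$ has conditional density $\rho$ for every $u$, so $Z$ is an equalizer. Since $\rho$ has a finite moment of order $2q$, Lemma 6(b) applies for large $B$. ∎

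### 3.3 Linearly many parameters

Even with clipping, the scores need not separate if the number of parameters is a fixed fraction of $N$.

**Proposition 12** *Fix $k\ge1$ and $B\ge1$, and use clipped block fits with $k_N=k$. There is a model in $\mathcal P_B$ for which both $C_N(X\to Y)$ and $C_N(Y\to X)$ tend to zero in probability.*

**Proof** Let $\theta^*=1/(4k)$. Take $X=H+W$ and $Y=H+E$, where $H$ is Bernoulli with mean $\theta^*/e$, $W$ is uniform on $[0,1)$, $E$ is standard logistic, and the three are independent. Since $H$ is a function of $X$, the model is in $\mathcal P_B$. The causal score tends to zero by Lemma 6(b).

The ratio $b(y-1)/b(y)$ is increasing and at most $e$. So $\theta(y)=\mathbb P(H=1\mid Y=y)$ is increasing and at most $\theta^*$.

Condition on $y_1,\dots,y_N$. For a block $A$, let $\theta_A=\max_{n\in A}\theta(y_n)$, and let $p_A\ge1/2$ be the probability that $H_n=0$ for all $n\in A$. On that event set $z_A=-1$ with probability $(\theta^*-\theta_A)/p_A$. In all other cases set $z_A=0$.

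For $n\in A$, the variable $H_n-z_A$ is then Bernoulli with mean $\theta^*+\theta(y_n)-\theta_A$. By monotonicity, the deviations of these means from $\theta^*$ sum to at most $2k$. The blocks are conditionally independent. Hence the empirical characteristic function of $(y_n,x_n-z_n)$ converges in probability, at each point, to that of a product distribution. By (1) and dominated convergence, $J(z)\to0$ in probability. ∎

## 4 Discussion and Conclusion

On the classes $\mathcal P_B$, the consistency theorem of Mooij et al. (2016) extends to direct minimization of HSIC. The extension needs no data splitting, no smoothness of the mechanism, no moments of the noise, and no convergence of the fitted function. Its limit lies at exponential growth of the size function. Beyond that rate, an equalizer is constrained by all complex zeros of the conditional characteristic functions, and this rules it out. At or below that rate, the method can be led to the wrong direction.

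Our models do not contain those of Mooij et al. (2016), who allow unbounded mechanisms and causes with heavier tails. We do not know whether the tail condition on the cause is necessary. The mechanism in Theorem 10 is discontinuous and depends on the implementation. Our results also do not cover data-dependent bandwidths, or smoothness restrictions that violate (F2).

## Appendix A. Asymptotics of the Minimal Score

We prove Lemma 6.

### A.1 Proof of part (a)

For fixed real $s,t$, let

$$\Delta_N(z)=\frac1N\sum_ne^{isu_n-itz_n}\big(e^{itv_n}-\varphi_{u_n}(t)\big).$$

Given the inputs, and for fixed $z$, the summands are independent, centered and bounded by $2$. Hoeffding's inequality gives $\mathbb P(|\Delta_N(z)|>\varepsilon)\le4e^{-N\varepsilon^2/16}$. Moreover, $\Delta_N$ is $2|t|$-Lipschitz in $\|\cdot\|$. By (F1), a union bound and the Borel–Cantelli lemma,

$$\sup_{z\in\mathcal F_N}|\Delta_N(z)|\to0\quad\text{almost surely}.\tag{4}$$

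For each rational $t$, choose bounded continuous functions $g_{t,j}$ that converge to $u\mapsto\varphi_u(t)$ in $L^1(\mathbb P_U)$. We work on the event of probability one on which:

- (4) holds for all rational $s,t$;
- the empirical distribution of $(u_n,v_n)$ converges weakly to $\mathbb P_{U,V}$;
- the empirical means of all the functions $|g_{t,j}(u)-\varphi_u(t)|$ converge to their expectations.

Suppose that $J(z^N)\to0$ along a subsequence, with $z^N\in\mathcal F_N$. Since $\|z^N\|\le3B$, the empirical distributions of $(u_n,v_n,z_n^N)$ are tight. Let $(U,V,Z)$ have the distribution of a weak limit point. Lower semicontinuity gives $\mathbb E\Psi(|Z|/B)\le1$. Weak continuity of HSIC shows that $V-Z$ is independent of $U$.

We pass to the limit in (4), first replacing $\varphi_u(t)$ by $g_{t,j}(u)$ and then letting $j\to\infty$. This gives

$$\mathbb E\,e^{isU+it(V-Z)}=\mathbb E\big[e^{isU-itZ}\varphi_U(t)\big]$$

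for rational $s,t$, and by continuity for all $s,t$.

Draw $Z'$ from the conditional distribution of $Z$ given $U$, conditionally independently of $V$. The right-hand side is the characteristic function of $(U,V-Z')$. So $Z'$ is a feasible equalizer, contrary to the hypothesis. ∎

### A.2 Proof of part (b)

Given the data, draw one value for each block $A$, independently, from the average over $n\in A$ of the distributions of $Z$ given $U=u_n$. Call the resulting block fit $z$.

If $|Z|\le B$, then $z$ is feasible. Under the other hypothesis, the left side of (2) has conditional mean at most $1/2$ and conditional variance at most $k_N/(2N)$. In both cases, (F2) gives $z\in\mathcal F_N$ with probability tending to one.

Fix $s,t$ and let $T_N=N^{-1}\sum_ne^{isu_n+it(v_n-z_n)}$. Its conditional variance is at most $2k_N/N$. Its conditional mean is

$$\frac1N\sum_ne^{isu_n+itv_n}\,\bar g_n,$$

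where $g(u)=\psi_u(t)$ and $\bar g_n$ is the average of $g$ over the inputs in the block of $n$.

We claim that $N^{-1}\sum_n|\bar g_n-g(u_n)|\to0$ almost surely. For a function of bounded variation, this quantity is at most $2k_N/N$ times the variation. Such functions are dense in $L^1(\mathbb P_U)$, and block averaging is a contraction in $\|\cdot\|$. The claim follows from the law of large numbers.

Thus $T_N$ converges in probability to $\mathbb E[e^{isU+itV}g(U)]=\mathbb Ee^{isU+it(V-Z)}$. By (1) and dominated convergence, $J(z)\to\mathrm{HSIC}(U,V-Z)=0$ in probability. ∎

## Appendix B. Construction of the Counterexample

We prove Theorem 10. Throughout, $C$ denotes an absolute constant that may change from line to line.

### B.1 A family of distributions

Let $X$ have density $a(x)=(|x|^{-7/8}-1)/14$ on $[-1,1]$. On $[1/2,1]$, this density is monotone and at most one.

Let $\omega:\mathbb R\to[0,1]$ be measurable and vanish outside $[1/2,1]$. Obtain $S$ from $\operatorname{sign}(X)$ by reversing the sign with probability $\omega(X)$, and put

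$$Y=BS+E,$$

with independent standard normal $E$. Write $Q_\omega$ for the distribution of $(X,Y)$. If $\omega$ takes only the values $0$ and $1$, then $S$ is a function of $X$ and $Q_\omega\in\mathcal P_B$.

For any bounded function $\omega$ supported in $[1/2,1]$, define

$$\sigma_\omega(t)=\int e^{itx}\omega(x)a(x)\,dx,\qquad\|\omega\|_*=\sup_{|\operatorname{Im}t|\le1}(1+|t|)^{1/8}|\sigma_\omega(t)|.$$

**Lemma 13** *There are absolute constants $c,d\in(0,1]$ such that, under $Q_\omega$ with $\|\omega\|_*\le c$, the function $\varphi_y(t)=\mathbb E(e^{itX}\mid Y=y)$ satisfies*

$$|\varphi_y(t)|\ge c\,(1+|t|)^{-1/8}\qquad\text{for all }y\text{ and }|\operatorname{Im}t|\le d.$$

**Proof** Let $\Phi(t)=\int_0^1e^{itx}a(x)\,dx$. Extended by zero, $a$ is convex on $(0,\infty)$, and $a(x)=\int(r-x)_+\,a''(dr)$ there. On $(0,1)$, the measure $a''$ has density proportional to $r^{-23/8}$. For real $t$ we obtain

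$$\operatorname{Re}\Phi(t)=\int\frac{1-\cos tr}{t^2}\,a''(dr)\ge\frac13\int_0^{1/(1+|t|)}r^2\,a''(dr)\ge4c\,(1+|t|)^{-1/8}$$

for some $c\in(0,1]$. Since $xa(x)$ has bounded variation, $|\Phi'(t)|\le C/(1+|t|)$ for $|\operatorname{Im}t|\le1$. So for small $d$ we have $\operatorname{Re}\Phi(t)\ge2c(1+|t|)^{-1/8}$ on the strip $|\operatorname{Im}t|\le d$.

The functions $\Phi_\pm(t)=\mathbb E[e^{itX}\mathbf 1_{S=\pm1}]$ equal $\Phi(\pm t)\mp\sigma_\omega(t)$. Their real parts are therefore at least $c(1+|t|)^{-1/8}$ on the strip. Finally, $\varphi_y$ is a convex combination of $\Phi_+/\Phi_+(0)$ and $\Phi_-/\Phi_-(0)$, and $0<\Phi_\pm(0)\le1$. ∎

### B.2 The two directions

**Lemma 14** *There is $B_0$, depending only on $\Psi$, such that $C_N(Y\to X)\to0$ in probability under $Q_\omega$ whenever $B\ge B_0$ and $\|\omega\|_*\le c$.*

**Proof** For $0<\lambda\le d/2$, the density $\rho(r)=(\lambda/\pi)\operatorname{sech}(\lambda r)$ has characteristic function $\operatorname{sech}(\pi t/(2\lambda))$. Define the real function

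$$\nu_y(r)=\frac1{2\pi}\int e^{-itr}\,\frac{\operatorname{sech}(\pi t/(2\lambda))}{\varphi_y(t)}\,dt.$$

With $h=1/\varphi_y-1$, the substitution $t=\lambda\tau$ gives

$$\nu_y(r)-\rho(r)=\frac\lambda{2\pi}\int e^{-i\tau\lambda r}\operatorname{sech}(\pi\tau/2)\,h(\lambda\tau)\,d\tau.$$

By Lemma 13 and $|X|\le1$, the function $h$ is holomorphic on the strip $|\operatorname{Im}t|\le d$, and $|h(t)|\le C|t|(1+|t|)$ there.

For $r\ge0$, move the contour to $\operatorname{Im}\tau=-2$. We cross one simple pole, at $\tau=-i$, which contributes at most $C\lambda^2e^{-\lambda r}$. The remaining integral is at most $C\lambda^2e^{-2\lambda r}$. For $r<0$, move the contour upward instead. Since $\rho(r)\ge(\lambda/\pi)e^{-\lambda|r|}$, we conclude that

$$|\nu_y-\rho|\le C\lambda\rho.$$

Fix $\lambda$ with $C\lambda\le1$. Then $0\le\nu_y\le2\rho$. By Fourier inversion, $\nu_y$ is a probability density whose convolution with the distribution of $X$ given $Y=y$ is $\rho$.

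Letting $-Z$ have density $\nu_y$ given $Y=y$ thus defines an equalizer. It satisfies

$$\mathbb E\big(\Psi(|Z|/B)^2\mid Y\big)\le2\int\Psi(|r|/B)^2\rho(r)\,dr.$$

The right side tends to zero as $B\to\infty$, by dominated convergence and the exponential bound on $\Psi$. Now apply Lemma 6(b). ∎

Fix $\ell_0\in(0,1/2)$ with $(1-2\ell_0)\Psi(2)>2$.

**Lemma 15** *Suppose that $\omega=1/2$ on an interval of positive length, and that $\omega=0$ outside a set of Lebesgue measure at most $\ell_0$. Then $\liminf C_N(X\to Y)>0$ almost surely under $Q_\omega$.*

**Proof** Let $Z$ be an equalizer for $X\to Y$. We may take it conditionally independent of $(S,E)$ given $X$. The normal characteristic function has no zeros, so by (3) the conditional distribution of $BS-Z$ given $X=x$ is the same for almost all $x$. Let $W$ have this distribution.

Taking $x$ with $\omega(x)=1/2$ shows that $W$ is distributed as $B\epsilon+W'$, where $\epsilon$ is a uniform sign independent of $W'$. Where $\omega(x)=0$, the variable $Z$ is distributed as $B\operatorname{sign}(x)-W$. Each sign of $x$ occurs there with probability at least $1/2-\ell_0$. With another independent uniform sign $\epsilon'$, we get

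$$\mathbb E\Psi(|Z|/B)\ge(1-2\ell_0)\,\mathbb E\Psi\big(|\epsilon'-\epsilon-W'/B|\big)\ge(1-2\ell_0)\frac{\Psi(2)}2>1.$$

The second inequality holds because $w\mapsto\mathbb E\Psi(|\epsilon'-\epsilon-w|)$ is even and convex, hence minimal at zero. So no equalizer is feasible, and Lemma 6(a) applies. ∎

### B.3 From random signs to a deterministic mechanism

When both lemmas apply, the algorithm prefers $Y\to X$, but $Q_\omega$ is not an ANM. We now replace its coin flips by a function of $X$ while keeping control of $\|\omega\|_*$.

**Lemma 16** *There is an absolute constant $C_1$ with the following property. Divide an interval $I\subset[1/2,1]$ of length $\ell$ into $L$ equal cells. Let $\xi$ take independent uniform values in $\{-1/2,1/2\}$ on the cells and vanish elsewhere. Then $\|\frac12\mathbf 1_I\|_*\le C_1\sqrt\ell$, and $\|\xi\|_*\le C_1\sqrt\ell$ with probability at least $3/4$.*

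**Proof** Let $I'\subset[1/2,1]$ be an interval and let $|\operatorname{Im}t|\le2$. The trivial bound and integration by parts give

$$\Big|\int_{I'}e^{itx}a(x)\,dx\Big|\le C\min\Big(|I'|,\frac1{1+|t|}\Big)\le C\sqrt{\frac{|I'|}{1+|t|}}.$$

This proves the first claim. By the fourth-moment bound for sums with independent signs, it also gives $\mathbb E|\sigma_\xi(t)|^4\le C\ell^2(1+|t|)^{-2}$.

The mean value inequality on unit discs, applied to the subharmonic function $|\sigma_\xi|^4$, yields

$$\|\xi\|_*^4\le C\int_{|\operatorname{Im}t|\le2}(1+|t|)^{1/2}|\sigma_\xi(t)|^4\,d^2t.$$

Hence $\mathbb E\|\xi\|_*^4\le C\ell^2$, and Markov's inequality proves the second claim. ∎

**Proof of Theorem 10** Fix $B\ge B_0$, the classes and the implementation. Let $p_N(\omega)$ be the probability under $Q_\omega$ that the algorithm does *not* report $Y\to X$ from $N$ observations.

Starting from $\omega_0=0$ and $N_0=1$, we construct $\{0,1\}$-valued functions $\omega_j$ and increasing sample sizes $N_j$ such that

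$$\|\omega_j\|_*\le c(1-2^{-j}),\qquad p_{N_j}(\omega_j)\le8\cdot2^{-j}.\tag{5}$$

At step $j$, choose an interval $I_j\subset(1-2^{-j},1-2^{-j-1})$ whose length $\ell_j>0$ satisfies

$$\ell_j\le2^{-j}\ell_0,\qquad N_{j-1}\ell_j\le2^{-j},\qquad2C_1\sqrt{\ell_j}\le c\,2^{-j}.$$

Put $\omega'=\omega_{j-1}+\frac12\mathbf 1_{I_j}$. By Lemma 16, $\|\omega'\|_*\le c$. Lemmas 14 and 15 both apply, so $p_N(\omega')\to0$. Choose $N_j>N_{j-1}$ with $p_{N_j}(\omega')\le2^{-j}$.

Take $\xi$ on $I_j$ as in Lemma 16, with $L\ge2^jN_j^2$ cells. The function $\omega'+\xi$ is $\{0,1\}$-valued. Draw $\xi$ and then $N_j$ observations from $Q_{\omega'+\xi}$. Given observed causes of which no two share a cell, the effects have the same distribution as under $Q_{\omega'}$. Two causes share a cell with probability at most $N_j^2/L\le2^{-j}$. Therefore

$$\mathbb E\,p_{N_j}(\omega'+\xi)\le2\cdot2^{-j}.$$

By Markov's inequality, $p_{N_j}(\omega'+\xi)\le8\cdot2^{-j}$ with probability at least $3/4$. By Lemma 16, some realization satisfies both this bound and $\|\xi\|_*\le C_1\sqrt{\ell_j}$. For it, $\omega_j=\omega'+\xi$ satisfies (5).

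The intervals $I_j$ are disjoint, so $\omega=\lim_j\omega_j$ exists and is $\{0,1\}$-valued. Thus $Q_\omega\in\mathcal P_B$. Samples of size $N_j$ from $Q_\omega$ and $Q_{\omega_j}$ can be coupled to agree unless a cause falls in some $I_m$ with $m>j$. This has probability at most

$$N_j\sum_{m>j}\ell_m\le\sum_{m>j}2^{-m}=2^{-j}.$$

Hence $p_{N_j}(\omega)\le9\cdot2^{-j}\to0$. ∎
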